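\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\wid}{wid}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\title{Dimension-Free Linear Differential Inclusions for Contraction of Polynomial Systems to Known Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence to a known trajectory is often certified by enclosing the error dynamics in an interval linear differential inclusion (LDI) and solving a linear matrix inequality (LMI).
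We give guarantees for both steps that do not depend on the state dimension $n$, for polynomial vector fields of degree $d$ on a box centered at the known trajectory.
There is always an interval LDI whose row widths are at most $2\pi^2d^2$ times the true linearization error, and the order $d^2$ is optimal.
If the linearization is diagonally dominant with a margin of $O(d\log d)$ times this error, then a suitable LDI has a diagonal quadratic Lyapunov function, and a margin of order $d$ is necessary in general.
In contrast, on a family of cubic systems, contraction analysis in a constant Euclidean norm loses a factor of order $\sqrt n$, and the interval mixed Jacobian loses a factor of order $n$ under every ordering of the states.
Finally, we convert any sum-of-squares bound of fixed degree on the linearization error into an interval LDI, at a loss of $O(d^2)$, using semidefinite programs of polynomial size.
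\end{abstract}

\section{Introduction}

Contraction analysis bounds the distance between trajectories of $\dot x=f(x)$ through the logarithmic norms of a set of matrices~\cite{LS,DJB}.
Its automated versions usually have two steps. One first finds an interval matrix $[\calM]$ such that
\begin{align}\label{eq:intro}
    f(x)-f(x')\in[\calM](x-x')
\end{align}
on a box, and then searches for a quadratic Lyapunov function of the resulting linear differential inclusion (LDI) by solving a linear matrix inequality (LMI)~\cite{Boyd,Fan}.
Harapanahalli and Coogan~\cite{HC} observed that when the trajectory $x'$ is known, the interval Jacobian in~\eqref{eq:intro} can be replaced by the smaller mixed Jacobian of Hansen~\cite{Hansen}.
Their inclusion has since been used for reachability~\cite{HC2} and for invariant sets of legged robots~\cite{Mad}.
Tighter enclosures can be sought with interval slopes~\cite{KN} or global optimization~\cite{AE}.

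These works leave open how much can be gained by knowing $x'$.
Both steps appear to deteriorate with the dimension $n$: an interval matrix discards the dependence between its entries, and replacing a general norm by a Euclidean one can cost a factor $\sqrt n$~\cite{BNT}.
In this note, we show that for polynomial systems on a box centered at $x'$, \emph{both losses can be bounded in terms of the degree $d$ alone}. We determine their orders, $d^2$ and $d$, the second up to a logarithm.

The results are easiest to read on the model system
\begin{align}\label{eq:model}
    \dot x=-x+\gamma g(x),\qquad x'=0,
\end{align}
where $\gamma\ge0$ and $g$ is a polynomial map of degree $d$ with $|g(x)|_\infty\le|x|_\infty$ on $[-1,1]^n$.
This system is exponentially stable on the cube for every $\gamma<1$.
Table~\ref{tab} shows how large $\gamma$ can be before each certificate fails, in the worst case over $g$.

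\begin{table}[h]
\centering
\caption{Worst-case range of $\gamma$ certified for~\eqref{eq:model} on the cube}
\label{tab}
\begin{tabular}{ll}
\hline
Certificate & Range\\
\hline
Interval mixed Jacobian, best ordering ($d=3$) & $O(1/n)$\\
Exact Jacobian set and LMI ($d=3$) & $O(1/\sqrt n)$\\
Best interval LDI and LMI (all $n$) & $\Theta(1/d^2)$\\
Best LDI and LMI (all $n$) & $\Omega(\frac1{d\log d})$, $O(\frac1d)$\\
\hline
\end{tabular}
\end{table}

Our inclusions do not come from bounding derivatives along a path.
We instead dominate the linearization error by a weighted average of the $|x_j-x_j'|$, or of their squares, and obtain the weights by duality.
The closest earlier results lie outside control theory.
On the Boolean cube, weights of the first kind are called fractional certificates. They were bounded in terms of the degree by Kulkarni and Tal~\cite{KT}, Anshu, Ben-David and Kundu~\cite{ABK}, and Lovett and Zhang~\cite{LZ}.
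Our Lemma~\ref{lem:markov} is a continuous, weighted version of an idea from~\cite{ABK}, where the polynomial is composed with a Chebyshev-type polynomial for the promise-OR function.
For quadratic forms, weights of the second kind are given by Grothendieck's inequality~\cite{Pisier}, and Theorem~\ref{thm:quad} extends that form of the inequality to every degree.

Section~\ref{sec:prelim} collects notation and two classical tools.
Section~\ref{sec:incl} constructs the inclusions for polynomial mappings.
Section~\ref{sec:contr} derives Lyapunov LMIs along known trajectories and at equilibria with an arbitrary Hurwitz linearization, and gives the examples behind Table~\ref{tab}. It also shows that among the $\ell_p$-norms, only $\ell_2$ and $\ell_\infty$ admit such guarantees in every degree.
Section~\ref{sec:sdp} computes the interval inclusion by semidefinite programming.

\section{Preliminaries}\label{sec:prelim}

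\subsection{Notation}

We write $|\cdot|_p$ for the $\ell_p$-norm and $|x|_P=\sqrt{x^TPx}$ for $P\succ0$.
The logarithmic norm $\mu_P$ of $|\cdot|_P$ satisfies $\mu_P(M)\le c$ if and only if $M^TP+PM\preceq2cP$.
The cube $[-1,1]^n$ is denoted by $Q$, in any dimension, and $\|g\|_Q=\max_Q|g|$.
Entrywise products and powers are written $x\circ y$ and $x^{\circ k}$, the entrywise positive part of a matrix is $B_+$, and $\one$ is the vector of ones.
A matrix is \emph{stochastic} if its rows are probability vectors.
The entries of an interval matrix are closed intervals, with lengths $\wid[\calM]_{ij}$.
Polynomials are real, degree means total degree, and $d\ge2$ throughout.
Measures are nonnegative unless called signed.

\subsection{Linear Inclusions About a Known Point}

A diagonal scaling maps any box with center $x'$ and nonempty interior to $x'+Q$, so we only consider this box.
For a differentiable map $f$, define the \emph{linearization error} and its size by
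\begin{align}\label{eq:g}
\begin{split}
    g(\varepsilon)&=f(x'+\varepsilon)-f(x')-Df(x')\varepsilon,\\
    \delta_i&=\|g_i\|_Q .
\end{split}
\end{align}
A set of matrices $\calM$ \emph{encloses} $f$ if $f(x'+\varepsilon)-f(x')\in\calM\varepsilon$ for every $\varepsilon\in Q$.
For example, by~\cite[Cor.~1]{HC}, an interval matrix encloses $f$ whenever
\begin{align}\label{eq:mixed}
    \tfrac{\partial f_i}{\partial x_j}\big(x'+[-1,1]^j\times\{0\}^{n-j}\big)\subseteq[\calM]_{ij}
\end{align}
for all $i,j$. Such a matrix is an \emph{interval mixed Jacobian}.
The following observation gives a benchmark for all interval enclosures.

\begin{prop}\label{prop:lower}
If an interval matrix $[\calM]$ encloses $f$, then $Df(x')\in[\calM]$ and $\sum_j\wid[\calM]_{ij}\ge\delta_i$ for every $i$.
\end{prop}
\begin{proof}
Taking $\varepsilon=se_j$ with $s\to0$ gives the first claim.
Hence $g(\varepsilon)=(M-Df(x'))\varepsilon$ with both matrices in $[\calM]$, which gives the second.
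\end{proof}

\subsection{Two Classical Tools}

Bernstein's inequality~\cite[Ch.~11]{Boas} states that if $h$ is entire, $|h(z)|\le Ce^{\sigma|z|}$ for some $C$, and $h$ is bounded on $\R$, then
\begin{align}\label{eq:bernstein}
    \textstyle\sup_\R|h^{(k)}|\le\sigma^k\sup_\R|h|,\qquad k\ge1.
\end{align}
The constant $C$ does not appear in~\eqref{eq:bernstein}. In our use of the inequality, $C$ absorbs all dependence on the dimension.
The second tool is the separation argument behind Pietsch factorization~\cite{Pisier}.

\begin{lemma}\label{lem:minimax}
Let $g:Q\to\R$, $q\in\{1,2\}$, and $K\ge0$. If
\begin{align*}
    \textstyle\big|\int g\dd\nu\big|\le\frac K2\max_j\int|x_j|^q\dd\nu
\end{align*}
for every finitely supported measure $\nu$ on $Q$, then there is a probability vector $p$ with $|g(x)|\le K\sum_jp_j|x_j|^q$ on $Q$.
\end{lemma}
\begin{proof}
On each finite subset of $Q$, the minimax theorem gives a probability vector $p^+$ with $g(x)\le\frac K2\sum_jp^+_j|x_j|^q$.
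Since the simplex is compact, one vector $p^+$ works on all of $Q$.
Obtain $p^-$ from $-g$ in the same way, and take $p=(p^++p^-)/2$.
\end{proof}

\section{Dimension-Free Linear Inclusions for Polynomial Mappings}\label{sec:incl}

\subsection{An Interval Inclusion of Optimal Order}

By Lemma~\ref{lem:minimax}, we need to bound integrals of a polynomial when only the first absolute moment of each coordinate is known.
The following Lemma does this. It allows a different moment for each coordinate, which is needed in the next subsection.

\begin{lemma}\label{lem:markov}
Let $\varphi$ be a polynomial on $Q=[-1,1]^N$ and let $\nu$ be a finite measure on $Q$.
Suppose that $w_i,\sigma\ge0$ satisfy $\int|b_i|\dd\nu(b)\le w_i^2$ for every $i$, and $\sum_i\alpha_iw_i\le\sigma$ for every monomial $b^\alpha$ of $\varphi$. Then
\begin{align*}
    \textstyle\big|\int(\varphi(b)-\varphi(0))\dd\nu(b)\big|\le\frac{\pi^2}{2}\sigma^2\|\varphi\|_Q .
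\end{align*}
\end{lemma}
\begin{proof}
Define $s:Q\to[0,\infty)^{2N}$ and $B:[0,\infty)^{2N}\to Q$ by
\begin{align*}
    s_i^\pm(b)&=\big(\arcsin\sqrt{\max(\pm b_i,0)}\big)^2\le\tfrac{\pi^2}{4}|b_i|,\\
    B_i(S)&=\sin^2\!\sqrt{S_i^+}-\sin^2\!\sqrt{S_i^-},
\end{align*}
so that $B(0)=0$ and $B(s(b))=b$.
Consider the bounded operator
\begin{align*}
    \textstyle\calA\Psi(S)=\int(\Psi(S+s(b))-\Psi(S))\dd\nu(b)
\end{align*}
on bounded continuous functions, and the entire function $F(t)=(e^{t\calA}(\varphi\circ B))(0)$. Explicitly,
\begin{align}\label{eq:F}
    F(t)=e^{-t\nu(Q)}\sum_{m\ge0}\frac{t^m}{m!}\int\varphi\Big(B\Big(\sum_{r=1}^ms(b^r)\Big)\Big)\dd\nu^{m}.
\end{align}
Thus $|F(t)|\le\|\varphi\|_Q$ for $t\ge0$, and $F'(0)$ is the integral to be bounded.

Next, we bound the growth of $F$ in the complex plane. Comparing power series shows that for $m\ge1$,
\begin{align*}
    \frac{\mathrm d^m\cos\sqrt S}{\mathrm dS^m}=\frac{2(-1)^m}{4^{m}(m-1)!}\int_0^1(1-v^2)^{m-1}\cos(v\sqrt S)\dd v .
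\end{align*}
On $S\ge0$, the modulus of this derivative is therefore largest at $S=0$.
Hence $\psi(S)=\cos(2\sqrt S)$ satisfies $|\psi^{(m)}|\le4^mm!/(2m)!$ on $[0,\infty)$.

Since $B_i=\frac12(\psi(S_i^-)-\psi(S_i^+))$, the function $\varphi\circ B$ is a finite linear combination of products $\Psi=\prod_{l=1}^a\psi(S_{i_l}^{\pm})$, where $b_{i_1}\cdots b_{i_a}$ is a monomial of $\varphi$.
Fix one product, and put $\lambda_l=\int s^\pm_{i_l}\dd\nu\le\frac{\pi^2}4w_{i_l}^2$ with the matching signs.
The number $\calA^m\Psi(0)$ is the $\nu^m$-integral of an $m$-th order difference of $\Psi$. That difference is an average of $m$-th derivatives in the directions $s(b^1),\dots,s(b^m)$.
The Leibniz rule gives
\begin{align*}
    \frac{|\calA^m\Psi(0)|}{m!}\le\sum_{m_1+\dots+m_a=m}\ \prod_{l=1}^a\frac{(4\lambda_l)^{m_l}}{(2m_l)!}.
\end{align*}
Summing over $m$, for every complex $t$,
\begin{align*}
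    \textstyle|(e^{t\calA}\Psi)(0)|\le\prod_l\cosh\big(2\sqrt{\lambda_l|t|}\big)\le e^{\pi\sigma\sqrt{|t|}}.
\end{align*}
So $h(u)=F(u^2)$ satisfies $|h(u)|\le Ce^{\pi\sigma|u|}$ and is bounded by $\|\varphi\|_Q$ on $\R$.
By~\eqref{eq:bernstein}, $2|F'(0)|=|h''(0)|\le\pi^2\sigma^2\|\varphi\|_Q$.
\end{proof}

Our first main result matches Proposition~\ref{prop:lower} within a factor $2\pi^2d^2$.

\begin{thm}\label{thm:interval}
Let $f:\R^n\to\R^m$ be a polynomial map of degree at most $d$, and let $\delta$ be given by~\eqref{eq:g}.
There is a stochastic matrix $p$ such that
\begin{align*}
    [\calM]=[Df(x')-R,\ Df(x')+R],\quad R_{ij}=\pi^2d^2\delta_ip_{ij},
\end{align*}
encloses $f$. In particular, $\sum_j\wid[\calM]_{ij}=2\pi^2d^2\delta_i$.
\end{thm}
\begin{proof}
Given $\nu$, apply Lemma~\ref{lem:markov} to $g_i$ with every weight equal to $w=(\max_j\int|x_j|\dd\nu)^{1/2}$ and with $\sigma=dw$.
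Lemma~\ref{lem:minimax} then gives the $i$-th row of $p$, with $|g_i(\varepsilon)|\le\sum_jR_{ij}|\varepsilon_j|$ on $Q$.
Thus $g(\varepsilon)=\Delta\varepsilon$, where $\Delta_{ij}=\lambda_iR_{ij}\operatorname{sign}(\varepsilon_j)$ for some $\lambda_i\in[-1,1]$.
\end{proof}

\begin{rem}[Analytic mappings]
Suppose instead that $g_i$ extends holomorphically to the polydisc of radius $a>1$, where it is bounded by $\beta$.
By Cauchy's estimate, its homogeneous part of degree $k$ is at most $\beta a^{-k}$ on $Q$.
Adding the inclusions for these parts gives $\sum_jR_{ij}\le\pi^2\beta\sum_{k\ge2}k^2a^{-k}$, again independently of $n$.
\end{rem}

\subsection{Quadratic Weights}

Quadratic Lyapunov functions are better matched by weighted sums of squares, for which we must work with second moments.
We pass to the space $\calT_d$ of real trigonometric polynomials on $\R^n$ with frequencies $\xi\in\mathbb Z^n$, $|\xi|_1\le d$, equipped with the supremum norm.
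This space is finite dimensional and closed under translation and differentiation.
Applying~\eqref{eq:bernstein} along lines, every directional derivative satisfies
\begin{align}\label{eq:dir}
    \|\partial_vG\|\le d\,|v|_\infty\|G\|,\qquad G\in\calT_d .
\end{align}
Set $L=\lceil\log_2(8\pi d)\rceil$ and $\kappa(d)=360\,dL$.

\begin{lemma}\label{lem:weak}
If $G\in\calT_d$ and a random vector $S$ satisfies $\E S_j^2\le\tau:=(160\,dL)^{-2}$ for every $j$, then $|\E G(S)-G(0)|\le\frac12\|G\|$.
\end{lemma}
\begin{proof}
Assume $\|G\|=1$. Reducing each $S_j$ modulo $2\pi$, we may also assume $|S_j|\le\pi$.
Put $h=1/(8d)$, so that $2^Lh\ge\pi$.
For $\ell=1,\dots,L$, let $b_j^\ell=S_j/(2^\ell h)$ if $2^{\ell-1}h<|S_j|\le2^\ell h$, and $b_j^\ell=0$ otherwise.
By Chebyshev's inequality,
\begin{align*}
    \E|b_j^\ell|\le\tau/(2^{\ell-1}h)^2=w_\ell^2,\qquad w_\ell:=2^{-\ell}/(10L).
\end{align*}
On $[-1,1]^{nL}$, define $\Gamma(b)=G(\sum_\ell2^\ell hb^\ell)$.
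The entries of $S$ that were left out have modulus at most $h$, so $|G(S)-\Gamma(b)|\le\frac18$ by~\eqref{eq:dir}.

Let $m_\ell=2^{\ell+1}$. Let $E_\ell$ map a function of $b$ to its remainder after subtracting its Taylor polynomial of degree $m_\ell-1$ in the block $b^\ell$ at $b^\ell=0$.
By~\eqref{eq:dir}, each derivative in the direction $2^\ell hb^\ell$ costs a factor of at most $m_\ell/16$.
Using the integral form of the remainder once for each block in a set $I$,
\begin{align*}
    \Big\|\Big(\prod_{\ell\in I}E_\ell\Big)\Gamma\Big\|_Q\le\prod_{\ell\in I}\frac{(m_\ell/16)^{m_\ell}}{m_\ell!}\le\prod_{\ell\in I}5^{-m_\ell}.
\end{align*}
The polynomial $\varphi=\prod_\ell(\mathrm{id}-E_\ell)\Gamma$ therefore satisfies
\begin{align*}
    \textstyle\|\varphi-\Gamma\|_Q\le\prod_\ell(1+5^{-m_\ell})-1<\frac18,
\end{align*}
and $\varphi(0)=G(0)$.
Its degree in $b^\ell$ is less than $m_\ell$, so Lemma~\ref{lem:markov} applies to the law of $b$ with $\sigma=\sum_\ell m_\ell w_\ell=\frac15$.
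Hence $|\E\varphi(b)-G(0)|\le\frac{\pi^2}{50}\cdot\frac98<\frac14$. Adding the three errors proves the claim.
\end{proof}

Lemma~\ref{lem:weak} concerns probability measures at a single scale.
Translation invariance upgrades it to a bound for all measures, through the standard fact that a semigroup close to the identity has a small generator~\cite[Ch.~I]{EN}.

\begin{thm}\label{thm:quad}
Let $g:\R^n\to\R$ be a polynomial of degree at most $d$ with $g(0)=0$. The following statements hold:
\begin{enumerate}[i)]
\item If $Dg(0)=0$, there is a probability vector $p$ with
\begin{align*}
    \textstyle|g(x)|\le\kappa(d)^2\|g\|_Q\sum_jp_jx_j^2\quad\text{on }Q;
\end{align*}
\item There is a probability vector $p$ with
\begin{align*}
    \textstyle|g(x)|\le\kappa(2d)\|g\|_Q\big(\sum_jp_jx_j^2\big)^{1/2}\quad\text{on }Q.
\end{align*}
\end{enumerate}
\end{thm}
\begin{proof}
Statement (ii) is statement (i) applied to $g^2$.
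For (i), let $\nu$ be a finitely supported measure on $Q$ that is not concentrated at $0$.
Write $a(x)=\arcsin(x)$ entrywise, and $v=\max_j\int a_j^2\dd\nu>0$.
Define an operator on $\calT_d$ by
\begin{align*}
    \textstyle\calL G(\theta)=\int\big(G(\theta+a)-G(\theta)-DG(\theta)a\big)\dd\nu .
\end{align*}
Then $e^{t\calL}G(\theta)=\E G(\theta+S_t)$, where $S_t$ is the compound Poisson process with jumps $a(x)$ at intensity $\nu$, minus its mean.
We have $\E S_{t,j}^2=t\int a_j^2\dd\nu\le tv$.
Applying Lemma~\ref{lem:weak} to every translate of $G$ gives
\begin{align*}
    \|e^{t\calL}-I\|\le\tfrac12\qquad\text{for }0\le t\le T:=\tau/v .
\end{align*}
The average $W=\frac1T\int_0^Te^{t\calL}\dd t$ thus has $\|W^{-1}\|\le2$.
Since $\calL W=(e^{T\calL}-I)/T$, we obtain $\|\calL\|\le v/\tau$.

Now take $G(\theta)=g(\sin\theta_1,\dots,\sin\theta_n)$.
Then $G\in\calT_d$, $\|G\|=\|g\|_Q$, and $\calL G(0)=\int g\dd\nu$. Therefore
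\begin{align*}
    \textstyle\big|\int g\dd\nu\big|\le\frac{\pi^2}{4\tau}\|g\|_Q\max_j\int x_j^2\dd\nu .
\end{align*}
As $\pi^2/(2\tau)\le\kappa(d)^2$, Lemma~\ref{lem:minimax} completes the proof.
\end{proof}

\begin{rem}[Shrinking boxes]
Applied to each row of~\eqref{eq:g}, statement (i) gives one set of weights for all centered sub-boxes.
For every $r\in[0,1]^n$, the radii $R_{ij}=\kappa(d)^2\delta_ip_{ij}r_j$ give a valid interval inclusion on $x'+[-r,r]$.
\end{rem}

\begin{rem}[Connection to Grothendieck inequalities]
For $d=2$, statement (i) is the factorization form of Grothendieck's inequality, with a much worse constant.
The multilinear extensions of Tonge~\cite{Tonge} and Blei~\cite{Blei} bound sums of values of a form, rather than giving pointwise weights, and have constants exponential in the degree.
Statement (ii) resembles the hybrid argument for quantum query algorithms~\cite{BBBV}. That argument does not apply here, since bounded polynomials can be far from those that such algorithms compute~\cite{ABP}.
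\end{rem}

\section{Quadratic Certificates of Contraction to Known Trajectories}\label{sec:contr}

Consider the system $\dot x=f_t(x)$, where $f_t:\R^n\to\R^n$ is a polynomial map of degree at most $d$ with coefficients continuous in $t$.
Let $x'$ be a known trajectory on a compact interval $[t_0,T]$.
Set $A(t)=Df_t(x'(t))$, and define $g_t$ and $\delta(t)$ by~\eqref{eq:g}.
In this section, $K$ is either of the constants
\begin{align}\label{eq:K}
    K=\pi^2d^2\qquad\text{or}\qquad K=\kappa(2d)=O(d\log d).
\end{align}

For each $t$, there is a stochastic matrix $p(t)$ such that, omitting $t$,
\begin{align}\label{eq:rows}
    \textstyle|g_i(\varepsilon)|\le K\delta_i\big(\sum_jp_{ij}\varepsilon_j^2\big)^{1/2}\quad\text{on }Q.
\end{align}
This follows from Theorem~\ref{thm:interval} and Jensen's inequality for the first constant, and from Theorem~\ref{thm:quad}(ii) for the second.
In either Theorem, the admissible matrices form a nonempty compact set with closed graph in $t$, so we may choose $p(t)$ Borel measurable. Define
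\begin{align*}
    \textstyle\calE_t=\big\{A+\Delta:\ (\Delta z)_i^2\le K^2\delta_i^2\sum_jp_{ij}z_j^2\ \ \forall z\in\R^n,\ \forall i\big\}.
\end{align*}
This set encloses $f_t$.
Indeed, given $\varepsilon\in Q$, take $\Delta_{ij}=g_i(\varepsilon)p_{ij}\varepsilon_j/\sum_lp_{il}\varepsilon_l^2$, or $0$ if the denominator vanishes, and use~\eqref{eq:rows} with the Cauchy--Schwarz inequality.
For $K=\pi^2d^2$, the set $\calE_t$ contains the interval matrix of Theorem~\ref{thm:interval}, so the LMIs below also hold on that interval matrix.

\subsection{Lyapunov Inequalities for the Inclusion}

With $K=1$ and $c=0$, condition~\eqref{eq:margin} below is the usual test that the tube $x'(t)+Q$ is forward invariant.
Multiplying the linearization error by $K$ in this test is enough to obtain a diagonal quadratic certificate.

\begin{thm}\label{thm:traj}
Let $K$ be as in~\eqref{eq:K}. Suppose that for some $c\in\R$, every $t\in[t_0,T]$, and every $i$,
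\begin{align}\label{eq:margin}
    \textstyle A_{ii}(t)+\sum_{j\ne i}|A_{ij}(t)|+K\delta_i(t)\le c.
\end{align}
Let $a=\max_{t,i}(c-A_{ii}(t))$ and $\eta>0$.
Then there is an absolutely continuous diagonal matrix $P(t)$ with $\frac{\eta}{n(\eta+a)}I\preceq P(t)\preceq I$ such that for almost every $t$,
\begin{align}\label{eq:LMI}
    \dot P+M^TP+PM\preceq(2c+\eta)P\qquad\forall M\in\calE_t .
\end{align}
Consequently, every trajectory $x$ in the tube $x'(t)+Q$ satisfies
\begin{align*}
    |x(t)-x'(t)|_{P(t)}\le e^{(c+\frac\eta2)(t-t_0)}|x(t_0)-x'(t_0)|_{P(t_0)}.
\end{align*}
If $f$ is time invariant and $x'$ is an equilibrium, then $\calE$ and $P$ can be taken constant.
\end{thm}
\begin{proof}
Let $W(t)$ have off-diagonal entries $|A_{ij}|+K\delta_ip_{ij}$ and zero row sums. Then $W_{ii}\ge-a$.
For $M\in\calE_t$ and $z\in\R^n$,
\begin{align}
    2z_i(Mz)_i&\le\textstyle2A_{ii}z_i^2+\sum_{j\ne i}|A_{ij}|(z_i^2+z_j^2)\nonumber\\
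    &\qquad\textstyle+K\delta_i\big(z_i^2+\sum_jp_{ij}z_j^2\big)\nonumber\\
    &\le2cz_i^2+(Wz^{\circ2})_i .\label{eq:comp}
\end{align}
Let $P=\diag(v)$, where $v$ solves the adjoint equation
\begin{align*}
    -\dot v=W^Tv+\eta(\one/n-v),\qquad v(T)=\one/n .
\end{align*}
In reversed time this is a positive system that preserves $\one^Tv=1$, and the derivative of $v_i$ is at least $\eta/n-(\eta+a)v_i$. This gives the bounds on $P$.
Multiplying~\eqref{eq:comp} by $v_i$, summing over $i$, and using $\dot v+W^Tv\le\eta v$ gives~\eqref{eq:LMI}.
The trajectory bound follows from Gr\"onwall's inequality.
In the time-invariant case, choose $p$ constant and use the stationary solution $v=\eta(\eta I-W^T)^{-1}\one/n$.
\end{proof}

The rate is independent of $n$, although the conditioning of $P$ is not.
At an equilibrium, diagonal dominance can be replaced by a gain condition on any Hurwitz linearization.

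\begin{thm}\label{thm:eq}
Let $f$ be a time-invariant polynomial vector field of degree at most $d$, with an equilibrium $x'$ at which $A=Df(x')$ is Hurwitz.
Let
\begin{align*}
    \textstyle N_{ij}=\sup_{\omega\in\R}\big|\big((\mathrm i\omega I-A)^{-1}\big)_{ij}\big|,\qquad\lambda=|N\delta|_\infty .
\end{align*}
If $K\lambda<1$, with $K$ as in~\eqref{eq:K}, then there is $P\succ0$ with $M^TP+PM\prec0$ for every $M\in\calE$.
\end{thm}
\begin{proof}
Let $D=\diag(\delta)$, $G(s)=(sI-A)^{-1}D$, and $B=\lambda ND$.
By the Cauchy--Schwarz inequality, $|(G(\mathrm i\omega)w)_i|^2\le\sum_jB_{ij}|w_j|^2$ for $w\in\mathbb C^n$.
The nonnegative matrix $K^2pB$ has row sums at most $K^2\lambda^2<1$, so
\begin{align*}
    b^T=\one^T(I-K^2pB)^{-1},\qquad a^T=K^2b^Tp
\end{align*}
are nonnegative and satisfy $a^TB=b^T-\one^T$.
Thus $G(\mathrm i\omega)^*\diag(a)G(\mathrm i\omega)\prec\diag(b)$ for all $\omega\in\R\cup\{\infty\}$.
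By the Kalman--Yakubovich--Popov lemma~\cite{KYP}, this is equivalent to the existence of $P=P^T$ with
\begin{align}\label{eq:KYP}
    \begin{bmatrix}A^TP+PA+\diag(a)&PD\\DP&-\diag(b)\end{bmatrix}\prec0,
\end{align}
and $P\succ0$ because $A$ is Hurwitz.
Given $M=A+\Delta\in\calE$ and $z\ne0$, write $\Delta z=Dw$, with $w_i=0$ when $\delta_i=0$.
Then $b^Tw^{\circ2}\le a^Tz^{\circ2}$, so evaluating~\eqref{eq:KYP} at $(z,w)$ gives $z^TPMz<0$.
\end{proof}

\begin{rem}[Meaning of $\lambda$]
If $A$ is also Metzler, then $N=-A^{-1}$~\cite{Rantzer}, and no test based only on $A$ and $\delta$ can accept $\lambda\ge1$.
Indeed, if $(N\delta)_i=\lambda\ge1$, then the error $g(\varepsilon)=\varepsilon_i^2\delta$ creates a second equilibrium at $\varepsilon=N\delta/\lambda^2\in Q$.
For such $A$, Theorem~\ref{thm:eq} is therefore within a factor $K$ of every test using these data.
\end{rem}

\subsection{Analytical Examples}

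Both examples have the form~\eqref{eq:model}.
They use Sylvester's Hadamard matrices $H$, which are symmetric, have entries $\pm1$ with nonnegative sum, and have orthogonal columns.
A \emph{quadratic Lyapunov function on $X$} is given by $P\succ0$ with $x^TPf(x)<0$ on $X\setminus\{0\}$.
Suppose that finitely many points $x^k\in X\setminus\{0\}$ and some $\Lambda>0$ satisfy
\begin{align}\label{eq:obstruction}
    \textstyle\operatorname{sym}\big(\sum_kg(x^k)(x^k)^T\big)\succeq\Lambda\sum_kx^k(x^k)^T,
\end{align}
where $\operatorname{sym}$ is the symmetric part.
Taking the trace against $P$ shows that~\eqref{eq:model} then has no quadratic Lyapunov function on $X$ for $\gamma\ge1/\Lambda$.

\begin{example}[The dependence on the degree]\label{ex:degree}
Let $m\ge2$ be a power of two, let $H$ have order $m^2$, and set
\begin{align*}
    n=2m^2,\qquad C=\begin{bmatrix}0&H\\H&0\end{bmatrix},\qquad U=C/m,
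\end{align*}
so that $U=U^T$ and $U^2=I$.
With $T_m$ the Chebyshev polynomial, let
\begin{align*}
    g(x)=\chi(x)\,Cx^{\circ3},\qquad\chi(x)=\frac{1-T_m(1-2|x|_2^2/n)}{2|x|_2^2}.
\end{align*}
This is a polynomial map of degree $d=2m+1$ with $Dg(0)=0$.
On $Q$, writing $|x|_2^2=n\sin^2\phi$ gives $\chi(x)=\sin^2(m\phi)/|x|_2^2$.
Thus $|g(x)|_\infty\le|x|_\infty$, and~\eqref{eq:model} has $A=-I$ and $\delta_i\le\gamma$.

At $x=e_j$ we have $m\phi\in[1/\sqrt2,\pi/2]$, so $g(e_j)=\chi Ce_j$ with $\chi\ge0.4$.
By Proposition~\ref{prop:lower}, \emph{every} interval enclosure contains both $-I$ and $-I+0.4\gamma C$.
Its row widths are at least $0.4\gamma m^2\ge0.1(d-1)^2\delta_i$, so the order in Theorem~\ref{thm:interval} is optimal.
The same points show that Theorem~\ref{thm:quad} is optimal up to its logarithms.
Every interval enclosure also contains $-I+0.4\gamma C_+$.
The symmetric matrix $C_+$ has average row sum at least $m^2/2$, so no interval LDI is exponentially stable once $\gamma\ge5/m^2$.

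Next, take $x^k=(I+U)e_k\in Q$ for $k=1,\dots,n$.
Here $|x^k|_2^2=2$ and $m\phi\in[1,\pi/2]$, so $\chi$ has a common value $\chi_0\ge\frac13$.
We compute $g(x^k)=\chi_0m(U+m^{-2}I)e_k$, and hence
\begin{align*}
    \textstyle\sum_kg(x^k)(x^k)^T&=\chi_0m(1+m^{-2})(I+U),\\
    \textstyle\sum_kx^k(x^k)^T&=2(I+U).
\end{align*}
So~\eqref{eq:obstruction} holds with $\Lambda=m/6$, and there is no quadratic Lyapunov function on $Q$ once $\gamma\ge6/m$.
Theorems~\ref{thm:traj} and~\ref{thm:eq} therefore require $K\ge(d-1)/12$ for any kind of LDI, and $K\ge(d-1)^2/20$ for interval LDIs.
\end{example}

\begin{example}[Comparison with derivative-based inclusions]\label{ex:cubic}
Let $H$ have order $n\ge256$ and columns $h_k$. Write $\hat x=Hx/n$, so that $|\hat x|_2^2=|x|_2^2/n$, and consider the cubic map
\begin{align*}
    g(x)&=H(x\circ\hat x\circ\hat x),\\
    Dg(x)&=H\diag(\hat x\circ\hat x)+\tfrac2nH\diag(x\circ\hat x)H .
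\end{align*}
On $Q$, we have $|g_i(x)|\le|x|_\infty|x|_2^2/n\le\frac1n\sum_j|x_j|$.
The interval matrix $-I+\gamma[-\frac1n,\frac1n]^{n\times n}$ therefore encloses~\eqref{eq:model}, and $P=I$ certifies it for every $\gamma<1$.

For the interval mixed Jacobian, fix any ordering of the states, and let $J$ be its second half.
For $j\in J$, let $x$ agree with $h_j$ outside $J$ and vanish on $J$.
This point lies in the set used for column $j$ in~\eqref{eq:mixed}, and $\hat x_j=\frac12$. Thus
\begin{align*}
    |Dg(x)_{ij}-H_{ij}/4|\le2|\hat x|_1/n\le2/\sqrt n\le\tfrac18 .
\end{align*}
Since $Dg(0)=0$, every interval mixed Jacobian contains $-I+\frac\gamma8(H_{JJ})_+$, where $H_{JJ}$ is padded with zeros.
The entries of $H_{JJ}$ sum to at least $-n^{3/2}/2$, so the rows of $(H_{JJ})_+$ indexed by $J$ have average sum at least $n/4-\sqrt n/2\ge n/5$.
The interval mixed Jacobian thus contains a non-Hurwitz matrix once $\gamma\ge40/n$.

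For classical contraction, note that $Dg(h_k)=h_kv_k^T$, where $v_k=e_k+\frac2nH_{kk}h_k$ and $v_k^Th_k=\pm3$.
The matrix $V$ with columns $v_k$ has singular values at least $1-2/\sqrt n$.
For any $P\succ0$, Hadamard's determinant inequality gives
\begin{align*}
    \textstyle\prod_k|h_k|_P|v_k|_{P^{-1}}\ge|\det H\det V|\ge(\sqrt n-2)^n .
\end{align*}
Hence, for some $k$,
\begin{align*}
    \mu_P(h_kv_k^T)=\tfrac12\big(v_k^Th_k+|h_k|_P|v_k|_{P^{-1}}\big)\ge\tfrac12(\sqrt n-5).
\end{align*}
So~\eqref{eq:model} is strongly contracting on $Q$ in no norm $|\cdot|_P$ once $\gamma\ge2/(\sqrt n-5)$.
Theorems~\ref{thm:traj} and~\ref{thm:eq} therefore have no dimension-free incremental counterpart with constant $P$: knowing $x'$ is essential.
\end{example}

\subsection{Gain Bounds in Other $\ell_p$-Norms}

For linear systems, contraction in either the $\ell_1$-norm or the $\ell_\infty$-norm yields a diagonal quadratic Lyapunov function.
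For polynomial systems, the two norms behave differently.

\begin{thm}\label{thm:lp}
Let $1\le p\le\infty$. The following statements are equivalent:
\begin{enumerate}[i)]
\item For every $d$, there is $\gamma_d>0$ with the following property. For every $n$, every $\gamma<\gamma_d$, and every polynomial map $g$ of degree at most $d$ with $|g(x)|_p\le|x|_p$ on the unit $\ell_p$-ball, system~\eqref{eq:model} has a quadratic Lyapunov function on that ball;
\item $p=2$ or $p=\infty$.
\end{enumerate}
For $p=\infty$, one can take $\gamma_d=1/(1+2K)$, with $K$ as in~\eqref{eq:K}.
\end{thm}
\begin{proof}
For $p=2$, take $P=I$ and $\gamma_d=1$.
For $p=\infty$, the absolute row sums of $Dg(0)$ are at most $1$, so $\delta_i\le2\gamma$. Theorem~\ref{thm:traj} applies with $c=-1+\gamma(1+2K)$.
In the remaining cases, we establish~\eqref{eq:obstruction} in a fixed degree with $\Lambda\to\infty$.

Let $2<p<\infty$, and let $p'$ be the conjugate exponent.
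Take $C$, $U$, and $x^k$ from Example~\ref{ex:degree}, an odd integer $q\ge p-1$, and $g(x)=m^{-2/p}Cx^{\circ q}$.
The matrix $C$ has norm $1$ from $\ell_1$ to $\ell_\infty$ and norm $m$ on $\ell_2$. By Riesz--Thorin interpolation, its norm from $\ell_{p'}$ to $\ell_p$ is at most $m^{2/p}$.
Since $qp'\ge p$, we get $|g(x)|_p\le|x|_p^q$.
The points $x^k/2$ lie in the unit ball, and the computation of Example~\ref{ex:degree} gives~\eqref{eq:obstruction} with $\Lambda=2^{-q}m^{1-2/p}$.

Let $1\le p<2$, and let $H$ have order $m$ and columns $h_b$.
Index the coordinates by $k=(a,b)\in\mathbb Z_m^2$, and let $x_a\in\R^m$ be the $a$-th block of $x$.
Consider the orthonormal basis $u_k=e_a\otimes h_b/\sqrt m$ and the permutation $\sigma(a,b)=(b,a+1)$, whose square has no fixed point. Set
\begin{align*}
    B_k(x,y)=(u_k^Tx)(u_{\sigma k}^Ty),\qquad g(x)=m^{2/p-1}B(x,x).
\end{align*}
H\"older's inequality gives $|g_{(a,b)}(x)|\le|x_a|_p|x_b|_p$, so $|g(x)|_p\le|x|_p^2$.
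For $y_k=u_k+u_{\sigma k}$, we have $B(y_k,y_k)=e_k$ and $B(e_k,e_k)=\pm e_{(a,a)}/m$.
The vector $c_k=B(e_k,y_k)+B(y_k,e_k)$ is supported on $\{\sigma^{-1}k,k,\sigma k\}$, with entries of modulus at most $2/\sqrt m$.
Summing over the $2m^2$ points $x=e_k\pm y_k$,
\begin{align*}
    \textstyle\sum B(x,x)x^T&=\textstyle2I+2\sum_k\big(B(e_k,e_k)e_k^T+c_ky_k^T\big)\\
    &=2I+O(m^{-1/2})
\end{align*}
in operator norm, while $\sum xx^T\preceq10I$.
After multiplication by $m^{1/2-1/p}/3$, these points lie in the unit ball.
For large $m$, they then satisfy~\eqref{eq:obstruction} with $\Lambda=m^{1/p-1/2}/30$.
\end{proof}

\section{Computing the Interval Inclusion}\label{sec:sdp}

In practice, $\delta_i$ is replaced by a certified upper bound.
We call $\beta$ a \emph{level-$k$ bound} for a polynomial $g$ if each of $\beta+g$ and $\beta-g$ has the form
\begin{align}\label{eq:sos}
    \textstyle\sigma_0(x)+\sum_j\sigma_j(x)(1-x_j^2),
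\end{align}
where the $\sigma_j$ are sums of squares and every term has degree at most $2k$.
The proof of Lemma~\ref{lem:markov} uses so little positivity that it also applies to these certificates.

\begin{thm}\label{thm:sdp}
Let $g:\R^n\to\R$ be a polynomial of degree at most $d$ with $g(0)=0$, and let $\beta$ be a level-$k$ bound for $g$, where $k\ge d$.
There are two feasible semidefinite programs of size $(nd)^{O(k)}$, any solutions of which yield $r\ge0$ with
\begin{align*}
    \textstyle|g(x)|\le\sum_jr_j|x_j|\ \text{ on }Q,\qquad\sum_jr_j\le10d^2\beta .
\end{align*}
\end{thm}
\begin{proof}
Let $Z\subseteq Q$ be the grid of mesh $h=1/(nd^4)$ that contains $0$.
Let $\calV$ be the span of the functions on $Z$ that depend on at most $k$ coordinates, and let $\Sigma$ be the cone of sums of squares of elements of $\calV$.
This cone is closed, as it is the image of a positive semidefinite cone under a linear map that annihilates none of its nonzero elements.
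With $c=\frac{\pi^2}2d^2\beta$, the two programs ask for probability vectors $p^\pm$ such that
\begin{align}\label{eq:sdp}
    \textstyle c\sum_jp_j^\pm|x_j|\mp g(x)\in\Sigma .
\end{align}
They have the stated size, since the functions of at most $2k$ coordinates span a space of dimension $(nd)^{O(k)}$.

Suppose that the first program is infeasible; the second is symmetric.
Strict separation gives a signed measure $\nu$ on $Z$ that is nonnegative on $\Sigma$ and satisfies
\begin{align}\label{eq:sep}
    \textstyle\int g\dd\nu>c\max_j\int|x_j|\dd\nu .
\end{align}
Define $F$ by~\eqref{eq:F} with $\varphi=g$.
The marginals of $\nu$ on at most $k$ coordinates are nonnegative, because indicator functions of those coordinates belong to $\Sigma$.
The growth estimate in Lemma~\ref{lem:markov} treats one monomial at a time and uses only these marginals, so it remains valid.

It remains to bound $F$ on $[0,\infty)$.
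Substitute $B=B(\sum_{r\le m}s(b^r))$ for $x$ in~\eqref{eq:sos}.
The entry $B_j$ depends only on the $j$-th coordinates of $b^1,\dots,b^m$, and so does $(1-B_j^2)^{1/2}$.
Hence $\beta\pm g(B)$ is a sum of squares of elements of $\calV^{\otimes m}$.
The form $(u,v)\mapsto\int uv\dd\nu$ is positive semidefinite on $\calV$, so its $m$-th tensor power is positive semidefinite too.
Thus $|\int g(B)\dd\nu^m|\le\beta\nu(Z)^m$, and $|F(t)|\le\beta$ for $t\ge0$.
Bernstein's inequality, applied as in Lemma~\ref{lem:markov}, now contradicts~\eqref{eq:sep}.

Finally, we pass from $Z$ to $Q$.
Given $x\in Q$, round its coordinates independently to neighboring grid values, obtaining $\xi\in Z$ with $\E\xi=x$.
Then $\E|\xi_j|=|x_j|$ and $\operatorname{Var}\xi_j\le h|x_j|$.
Markov's inequality $\|q'\|_{[-1,1]}\le d^2\|q\|_{[-1,1]}$, for univariate $q$ of degree at most $d$, gives $\|\partial_j^2g\|_Q\le d^4\beta$.
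Rounding one coordinate at a time, we get $|\E g(\xi)-g(x)|\le\frac\beta{2n}\sum_j|x_j|$.
By~\eqref{eq:sdp}, the vector $r_j=c(p_j^++p_j^-)+\frac{\beta}{2n}$ is therefore valid on $Q$, and its sum is $(\pi^2d^2+\frac12)\beta\le10d^2\beta$.
\end{proof}

Applying Theorem~\ref{thm:sdp} to each row of~\eqref{eq:g} gives an interval LDI.
The proofs of Theorems~\ref{thm:traj} and~\ref{thm:eq} apply to it with $K=10d^2$ and with each $\delta_i$ replaced by its level-$k$ bound.
They produce $P$ from a linear differential equation or from the single LMI~\eqref{eq:KYP}, without enumerating the corners of the interval matrix.
For fixed $d$ and $k$, the whole equilibrium analysis thus has size polynomial in $n$. Any loss that grows with $n$ comes from the range bounds themselves.

\section{Conclusion}

For polynomial systems on a box centered at a known trajectory, we bounded the cost of an interval LDI and of a quadratic certificate, relative to the linearization error, in terms of the degree alone.
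The optimal orders are $d^2$ and, up to a logarithm, $d$, whereas derivative-based inclusions can lose a power of the dimension already for cubic systems.
We do not know whether the logarithm is necessary.
The constant in $\kappa$ is large and has not been optimized, so at low degree the bound $\pi^2d^2$ is the one to use.

\begin{thebibliography}{99}

\bibitem{LS} W.~Lohmiller and J.-J.~E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol.~34, no.~6, 1998.

\bibitem{DJB} A.~Davydov, S.~Jafarpour, and F.~Bullo, ``Non-Euclidean contraction theory for robust nonlinear stability,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~12, 2022.

\bibitem{Boyd} S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.

\bibitem{Fan} C.~Fan, J.~Kapinski, X.~Jin, and S.~Mitra, ``Locally optimal reach set over-approximation for nonlinear systems,'' in \emph{Proc. EMSOFT}, 2016.

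\bibitem{HC} A.~Harapanahalli and S.~Coogan, ``A linear differential inclusion for contraction analysis to known trajectories,'' arXiv:2411.11587, 2024.

\bibitem{Hansen} E.~R. Hansen, ``On solving systems of equations using interval arithmetic,'' \emph{Math. Comp.}, vol.~22, 1968.

\bibitem{HC2} A.~Harapanahalli and S.~Coogan, ``Parametric reachable sets via controlled dynamical embeddings,'' arXiv:2504.06955, 2025.

\bibitem{Mad} V.~Madabushi, A.~Harapanahalli, S.~Coogan, and M.~Tucker, ``Differentiable invariant sets for hybrid limit cycles with application to legged robots,'' arXiv:2604.05108, 2026.

\bibitem{KN} R.~Krawczyk and A.~Neumaier, ``Interval slopes for rational functions and associated centered forms,'' \emph{SIAM J. Numer. Anal.}, vol.~22, no.~3, 1985.

\bibitem{AE} Y.~Abdelsalam and S.~Engell, ``Certification of linear inclusions for nonlinear systems,'' arXiv:2408.03918, 2024.

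\bibitem{BNT} V.~D. Blondel, Y.~Nesterov, and J.~Theys, ``On the accuracy of the ellipsoid norm approximation of the joint spectral radius,'' \emph{Linear Algebra Appl.}, vol.~394, 2005.

\bibitem{KT} R.~Kulkarni and A.~Tal, ``On fractional block sensitivity,'' \emph{Chicago J. Theor. Comput. Sci.}, article~8, 2016.

\bibitem{ABK} A.~Anshu, S.~Ben-David, and S.~Kundu, ``On query-to-communication lifting for adversary bounds,'' arXiv:2012.03415, 2020.

\bibitem{LZ} S.~Lovett and J.~Zhang, ``Fractional certificates for bounded functions,'' in \emph{Proc. ITCS}, LIPIcs vol.~251, pp.~84:1--84:13, 2023.

\bibitem{Pisier} G.~Pisier, ``Grothendieck's theorem, past and present,'' \emph{Bull. Amer. Math. Soc.}, vol.~49, no.~2, 2012.

\bibitem{Boas} R.~P. Boas, \emph{Entire Functions}. Academic Press, 1954.

\bibitem{EN} K.-J. Engel and R.~Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer, 2000.

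\bibitem{Tonge} A.~Tonge, ``The von Neumann inequality for polynomials in several Hilbert--Schmidt operators,'' \emph{J. London Math. Soc. (2)}, vol.~18, 1978.

\bibitem{Blei} R.~C. Blei, ``Multidimensional extensions of the Grothendieck inequality and applications,'' \emph{Ark. Mat.}, vol.~17, 1979.

\bibitem{BBBV} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani, ``Strengths and weaknesses of quantum computing,'' \emph{SIAM J. Comput.}, vol.~26, no.~5, 1997.

\bibitem{ABP} S.~Arunachalam, J.~Bri\"et, and C.~Palazuelos, ``Quantum query algorithms are completely bounded forms,'' \emph{SIAM J. Comput.}, vol.~48, no.~3, 2019.

\bibitem{KYP} A.~Rantzer, ``On the Kalman--Yakubovich--Popov lemma,'' \emph{Systems Control Lett.}, vol.~28, no.~1, 1996.

\bibitem{Rantzer} A.~Rantzer, ``Scalable control of positive systems,'' \emph{European J. Control}, vol.~24, 2015.

\end{thebibliography}

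\end{document}
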